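# Two Scalars Suffice to Prove Stable Extrapolation with Layer Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziomek, Whittle and Osborne showed that a single Layer Norm (LN), placed anywhere in an infinitely-wide fully-connected network, bounds the Neural Tangent Kernel (NTK) and hence the mean prediction after training. Their proof expands the kernel recursion for large inputs and tracks the remainders through the layers. In this work, we give a short proof that never computes the kernel. We perturb the parameters in a random direction and follow two scalars through one forward pass: the size of the signal and the relative size of the perturbation. Homogeneity bounds the second, and one LN bounds the first. The argument covers every homogeneity degree $n>1/2$ and every placement of the LNs, and it already bounds the empirical NTK at finite width. We also correct the dependence of the published prediction bound on the training targets.

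## 1 Introduction

Neural networks are routinely evaluated on inputs unlike those they were trained on, and the training loss says little about what happens there. ReLU networks, for instance, continue linearly along rays [2], so distant inputs can produce arbitrarily large outputs.

Ziomek, Whittle and Osborne [1] showed that Layer Normalisation [3] rules this out in the NTK regime [4, 5]. If the activations are positively homogeneous of degree $n>1/2$ and the network contains at least one LN, then $\Theta(x,x)\le C$ for every input $x$. It follows that the mean prediction of the trained network is bounded on the whole input space.

Their proof, the only one we know of, is long [1, Appendices D–F]. It starts from the infinite-width recursion for the NTK at two inputs, and splits each covariance and derivative covariance into a leading term and a remainder. It then shows inductively that the remainders are negligible and that the layer correlations converge as the inputs grow. Finally, it analyses the effect of LN on the backward pass, and treats large and small inputs separately.

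In this work, we replace these steps with one observation: *a homogeneous map amplifies relative perturbations by a factor that does not depend on the scale of its input*. This applies to LN too, since LN is homogeneous of degree zero. Our contributions are as follows:

- We prove the kernel bound of [1] under the original hypotheses, together with a finite-width version (Theorem 1). The complete argument is one lemma about a standard Gaussian vector and one induction (Appendices B and C). It needs no kernel formula, backward pass or large-input asymptotics.
- We deduce the bound on predictions (Theorem 2). It implies the formula printed in [1] whenever the largest absolute target is at most the number of training points.
- We show that the printed formula fails for large targets (Proposition 3), so that some correction is necessary.

Appendix E, which the main proof does not use, carries the argument over to activations such as GELU and to general architectures that begin with a linear layer and an LN.

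## 2 Preliminaries and Problem Setting

For $v\in\mathbb R^m$, let $\bar v$ be the mean of its coordinates, and write

$$
|v|^2=\frac1m\sum_{i=1}^m v_i^2,\qquad \operatorname{sd}(v)=|v-\bar v\mathbf 1|,\qquad \operatorname{LN}(v)=\frac{v-\bar v\mathbf 1}{\operatorname{sd}(v)} .
$$

We reserve $\|\cdot\|$ for the Euclidean norm, and $G$ denotes a standard normal variable.

Let $f_\theta:\mathbb R^{m_0}\to\mathbb R$ be a fully-connected network of fixed depth, in the NTK parametrisation with standard Gaussian parameters (Appendix A). Its empirical NTK at initialisation is

$$
\hat\Theta(x,x')=\langle\nabla_\theta f_\theta(x),\nabla_\theta f_\theta(x')\rangle .
$$

The training set is $\{(x_i,y_i)\}_{i=1}^N$, with target vector $y$ and $Y=\max_i|y_i|$.

We work in the same infinite-width model as [1], which comes from [4, 5, 6]. In that model, the NTK $\Theta$ is the deterministic limit in probability of $\hat\Theta$ as the hidden widths tend to infinity. The infinitely-wide network $f_\infty$, trained to convergence on the squared loss, has mean over initialisations

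$$
\mathbb E[f_\infty(x)]=\sum_{i=1}^N (K^{-1}y)_i\,\Theta(x,x_i),\qquad K_{ij}=\Theta(x_i,x_j). \tag{1}
$$

We use these two statements only to define the objects being bounded. Our main estimate, Theorem 1(a), relies on neither.

## 3 Theoretical Results

We make the three assumptions of [1].

**Assumption 1.** Each activation $\phi:\mathbb R\to\mathbb R$ is applied coordinatewise and is differentiable almost everywhere.

**Assumption 2.** Each activation is non-zero and, for some $n>1/2$, satisfies $\phi(ts)=t^n\phi(s)$ for all $t>0$ and $s\in\mathbb R$.

**Assumption 3.** The smallest eigenvalue $\lambda_{\min}$ of $K$ is positive.

Assumption 2 says that $\phi(s)=\phi(\pm1)|s|^n$ on the two half-lines. The condition $n>1/2$ is used once, to ensure that $\mathbb E[\phi'(G)^2]<\infty$.

### 3.1 One Layer Norm bounds the kernel

**Theorem 1.** *Consider a fully-connected network satisfying Assumptions 1 and 2, with at least one LN in any position.*

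*(a) For every $\varepsilon>0$ there are finite $C_\varepsilon$ and $m_\varepsilon$ such that, whenever all hidden widths are at least $m_\varepsilon$,*

$$
\mathbb P\big(\hat\Theta(x,x)>C_\varepsilon\big)\le\varepsilon\qquad\text{for all }x\in\mathbb R^{m_0}.
$$

*(b) There is a constant $C>0$ such that $0\le\Theta(x,x)\le C$ for all $x\in\mathbb R^{m_0}$.*

*Proof sketch.* The derivative of $f_\theta(x)$ along a standard Gaussian parameter direction has variance $\hat\Theta(x,x)$, so it suffices to bound this derivative. Given the earlier layers, let $q_l$ be the variance of a pre-activation in layer $l$, and let $q_lr_l$ be the variance of its derivative. Homogeneity gives

$$
q_{l+1}=\sigma_b^2+S_l\,q_l^{\,d_l},\qquad r_{l+1}\le 1+A_l\,r_l,\qquad r_1=1 .
$$

Here $d_l$ is the homogeneity degree of layer $l$, and $S_l,A_l$ are random variables of order one whose laws do not involve $x$. Thus $r_l$ is bounded independently of $x$ in every layer. A layer with an LN has $d_l=0$, so from the next layer on the same is true of $q_l$. The full proof is in Appendices B and C. ∎

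The bound on $r_l$ holds with or without normalisation, so the kernel can be large only when the signal itself is large. The LN has only to erase the scale of the signal once, which explains why its position does not matter.

### 3.2 A bounded kernel bounds the predictions

**Theorem 2.** *Let an infinitely-wide network as in Theorem 1 be trained to convergence on any dataset satisfying Assumption 3. Then, for every $x\in\mathbb R^{m_0}$,*

$$
\big|\mathbb E[f_\infty(x)]\big|\le\sqrt{C\,y^\top K^{-1}y}\le Y\sqrt{\frac{CN}{\lambda_{\min}}}, \tag{2}
$$

*where $C$ is any constant for which Theorem 1(b) holds.*

*Proof sketch.* Apply the Cauchy–Schwarz inequality to (1), in the inner product defined by the kernel. See Appendix D. ∎

### 3.3 Is the change to the published bound necessary?

The bound printed in [1] is $B=N\sqrt{CY/\lambda_{\min}}$. The right-hand side of (2) equals $B\sqrt{Y/N}$, so Theorem 2 implies the printed bound whenever $Y\le N$. The derivation in [1] uses $\|y\|\le\sqrt{NY}$, which is guaranteed only for $Y\le1$. For unrestricted targets, the printed formula cannot hold.

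**Proposition 3.** *For any network as in Theorem 2 and any $C>0$, there is a one-point dataset satisfying Assumption 3 for which $|\mathbb E[f_\infty(x_1)]|>B$.*

*Proof sketch.* The prediction at $x_1$ equals $y_1$, whereas $B$ grows only as $\sqrt{|y_1|}$. See Appendix D. ∎

The conclusion of [1], that the mean prediction is bounded over all inputs for every such dataset, is unaffected.

## 4 Related Work

The kernel bound and its consequence for extrapolation are due to Ziomek et al. [1], as are the two extensions in Appendix E. Their proof already rests on matching growth rates in a numerator and a denominator. Our contribution is to make this cancellation exact in each layer and at finite width, which removes the remainder terms.

Earlier evidence came from reinforcement learning. Ball et al. [7] bound the output of a normalised network by the norm of its last-layer weights; in the present parametrisation that bound grows with the width. Yue et al. [8] observe that LN removes the growth of the NTK at distant inputs in two-layer ReLU networks, and use this to explain why it stabilises Q-learning.

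The closest calculations are in the literature on signal propagation. Our recursion for $q_l$ is a finite-width form of the length map of Poole et al. [9]. Doshi et al. [10] derive infinite-width recursions for Jacobian norms with Lipschitz activations, in which LN divides the per-layer factor by the pre-activation variance. Philipp et al. [11] measure gradients relative to the size of the activations, as $r_l$ does. Hanin and Nica [12] and Seleznova and Kutyniok [13] study the diagonal of the finite-width NTK of ReLU networks without LN. Gu et al. [14] propagate growth exponents through an architecture, giving normalisation the exponent zero, to obtain deterministic stability bounds.

Our remaining tools are standard. Reading a squared norm from a random direction is the idea behind the trace estimators of Girard and Hutchinson [15] and behind forward gradients [16]. The properties of the LN Jacobian that we use are well known (see, for example, [17]). The step from Theorem 1 to Theorem 2 is the usual pointwise bound in a reproducing kernel Hilbert space.

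## 5 Conclusions

We have shown that stable extrapolation with LN follows from two scalar recursions along a single forward pass. Homogeneity keeps the relative sensitivity to the parameters bounded, and one LN keeps the signal bounded.

Like [1], we do not determine the best constant $C$, and we describe training through the infinite-width model (1). Our finite-width statement concerns initialisation, and its exceptional event may depend on the input. It is therefore not a guarantee for trained networks of finite width.

## A Parametrisation and Initialisation

**Linear layers.** The hidden widths are $m_1,\dots,m_L$, and the output is a scalar. Starting from $u_0=x$, or from $u_0=\operatorname{LN}(x)$ if the input is normalised, we set

$$
z_l=\frac{W_lu_{l-1}}{\sqrt{m_{l-1}}}+\sigma_bb_l,\qquad u_l=F_l(z_l),\qquad f_\theta(x)=z_{L+1}.
$$

Here $\sigma_b>0$, and the entries of $\theta=(W_l,b_l)_{l=1}^{L+1}$ are independent standard normals.

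**Blocks.** Each block $F_l$ is an activation, optionally preceded by an LN and optionally followed by one. The activation may vary between layers and may be the identity. The normalising constant $c_\phi$ of [1] is absorbed into it.

**Derivatives.** Derivatives are computed by the chain rule. We set $\phi'=0$ where it is undefined, and set LN and its Jacobian to zero on constant vectors. Elsewhere, writing $w=\operatorname{LN}(v)$,

$$
D\operatorname{LN}(v)=\frac1{\operatorname{sd}(v)}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}m-\frac{ww^\top}m\Big). \tag{3}
$$

The vectors $\mathbf 1/\sqrt m$ and $w/\sqrt m$ are orthonormal, so the bracket is an orthogonal projection. Hence the Jacobian has operator norm at most $1/\operatorname{sd}(v)$.

**Homogeneity.** Give a block the degree $d=0$ if it contains an LN, and $d=n$ otherwise. Under Assumption 2, for all $t>0$,

$$
F(tv)=t^dF(v),\qquad DF(tv)=t^{d-1}DF(v),\qquad DF(v)\,v=d\,F(v). \tag{4}
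$$

Indeed, these identities hold for $\phi$ with degree $n$ and for LN with degree $0$, and degrees multiply under composition.

## B Auxiliary Results

Let $X\in[0,\infty]$ be a random variable that may depend on the input and the widths. We call $X$ *tight* if for every $\varepsilon>0$ there are finite $M$ and $m_*$ such that $\mathbb P(X>M)\le\varepsilon$ **for all inputs** and all hidden widths at least $m_*$. Ratios with zero denominator are read as $\infty$.

Sums, products and positive powers of tight variables are tight. If a conditional expectation $\mathbb E[X\mid\mathcal F]$ is tight, then so is $X$, since Markov's inequality gives

$$
\mathbb P(X>M^2)\le\mathbb P\big(\mathbb E[X\mid\mathcal F]>M\big)+1/M .
$$

**Lemma 4.** *Let $F$ be a block satisfying Assumptions 1 and 2, and let $g,h$ be independent standard Gaussian vectors in $\mathbb R^m$. Then the following variables are tight:*

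$$
S=|F(g)|^2,\qquad A=\frac{|DF(g)g|^2+|DF(g)h|^2}{|F(g)|^2}.
$$

*Proof.* By the law of large numbers, $\bar g\to0$ and $\operatorname{sd}(g)\to1$ in probability. Let $w$ be the vector entering the activation, so that $w=g$ or $w=\operatorname{LN}(g)$.

*The variables $|\phi(w)|$ and $|\phi'(w)|$ are tight.* In both cases $w=c\,\xi$, where $c\to1$ in probability and each coordinate of $\xi$ is standard normal. Indeed, take $\xi=g$ in the first case and $\xi=(g-\bar g\mathbf 1)/\sqrt{1-1/m}$ in the second. By homogeneity, $|\phi(w)|=c^n|\phi(\xi)|$ and $|\phi'(w)|=c^{n-1}|\phi'(\xi)|$. The expectations $\mathbb E|\phi(\xi)|^2=\mathbb E[\phi(G)^2]$ and $\mathbb E|\phi'(\xi)|^2=\mathbb E[\phi'(G)^2]$ are finite constants, the latter because $2n-2>-1$.

*The variable $1/\operatorname{sd}(\phi(w))$ is tight.* As $\phi$ is continuous and non-constant, there are $\delta>0$ and intervals $I,J$ of positive length such that $|\phi(s)-\phi(s')|\ge\delta$ on $I\times J$. Let $p_I,p_J$ be the fractions of coordinates of $w$ in these intervals. Then

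$$
\operatorname{sd}(\phi(w))^2=\frac1{m^2}\sum_{i<j}\big(\phi(w_i)-\phi(w_j)\big)^2\ge\delta^2p_Ip_J . \tag{5}
$$

By the Glivenko–Cantelli theorem for $g$ and the limits of $\bar g$ and $\operatorname{sd}(g)$, the right-hand side tends in probability to $\delta^2\,\mathbb P(G\in I)\,\mathbb P(G\in J)>0$.

*Conclusion.* When $\operatorname{sd}(\phi(w))>0$, the norm $|F(g)|$ equals either $1$ or $|\phi(w)|\ge\operatorname{sd}(\phi(w))$. So $S$ and $1/S$ are tight.

The matrix $DF(g)$ is $\operatorname{diag}(\phi'(w))$ multiplied by at most two LN Jacobians. By (3), their operator norms are at most $1/\operatorname{sd}(g)$ and $1/\operatorname{sd}(\phi(w))$. Therefore

$$
\mathbb E\big[\,|DF(g)h|^2\mid g\,\big]=\frac{\|DF(g)\|_{\mathrm{Frob}}^2}{m}\le\frac{|\phi'(w)|^2}{\min\{1,\operatorname{sd}(g)^2\}\,\min\{1,\operatorname{sd}(\phi(w))^2\}},
$$

so $|DF(g)h|^2$ is tight. By (4), $A=d^2+|DF(g)h|^2/S$, which is then tight too. ∎

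## C Proof of Theorem 1

Let $\dot\theta=(\dot W_l,\dot b_l)_l$ be an independent copy of $\theta$, and let a dot denote the derivative in the direction $\dot\theta$. Thus $\dot u_0=0$ and

$$
\dot z_l=\frac{W_l\dot u_{l-1}}{\sqrt{m_{l-1}}}+\frac{\dot W_lu_{l-1}}{\sqrt{m_{l-1}}}+\sigma_b\dot b_l,\qquad \dot u_l=DF_l(z_l)\,\dot z_l .
$$

Define

$$
q_l=\sigma_b^2+|u_{l-1}|^2,\qquad r_l=1+\frac{|\dot u_{l-1}|^2}{q_l}.
$$

**One layer.** Condition on the entries of $\theta$ and $\dot\theta$ in the layers before $l$. The pairs $(z_{l,i},\dot z_{l,i})$ are then i.i.d. centred Gaussian vectors, with variances $q_l$ and $q_lr_l$. Regressing the second coordinate on the first gives

$$
z_l=\sqrt{q_l}\,g,\qquad \dot z_l=\sqrt{q_l}\,(\alpha g+\beta h),\qquad \alpha^2+\beta^2=r_l ,
$$

where $g,h$ are standard Gaussian vectors, independent of each other and of the earlier layers. For $l\le L$, let $d_l$ be the degree of $F_l$. By (4),

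$$
u_l=q_l^{d_l/2}F_l(g),\qquad \dot u_l=q_l^{d_l/2}\big(\alpha\,DF_l(g)g+\beta\,DF_l(g)h\big). \tag{6}
$$

The factor $q_l^{d_l/2}$ cancels in the ratio $|\dot u_l|/|u_l|$. Using Cauchy–Schwarz and $q_{l+1}\ge|u_l|^2$, we obtain

$$
q_{l+1}=\sigma_b^2+S_l\,q_l^{\,d_l},\qquad r_{l+1}\le1+A_l\,r_l, \tag{7}
$$

where $S_l,A_l$ are the tight variables of Lemma 4 for the block $F_l$.

**All layers.** Since $r_1=1$, (7) shows that every $r_l$ is tight. If the input is normalised, then $q_1\le\sigma_b^2+1$. Otherwise some block $F_k$ contains an LN, so $d_k=0$ and $q_{k+1}=\sigma_b^2+S_k$. In either case one of the $q_l$ is tight, and by (7) so are all later ones.

Hence $q_{L+1}r_{L+1}$ is tight. This is the conditional second moment of $\dot f=\dot z_{L+1}$, so $\dot f^2$ is tight.

**The kernel.** Given $\theta$, the variable $\dot f=\langle\nabla_\theta f_\theta(x),\dot\theta\rangle$ is centred Gaussian with variance $\hat\Theta(x,x)$. So, for every $M>0$,

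$$
\mathbb P(\dot f^2>M)\ge\mathbb P(|G|\ge1)\;\mathbb P\big(\hat\Theta(x,x)>M\big).
$$

Thus $\hat\Theta(x,x)$ is tight, which is part (a).

For part (b), take $C=C_{1/2}$. If $\Theta(x,x)>C$ for some $x$, then $\mathbb P(\hat\Theta(x,x)>C)\to1$ as the widths grow, contradicting (a). Non-negativity is inherited from $\hat\Theta(x,x)$. ∎

## D Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* The kernel $\Theta$ is positive semidefinite, as a limit of Gram kernels. Put $a=K^{-1}y$. By (1) and Cauchy–Schwarz,

$$
\big(\mathbb E[f_\infty(x)]\big)^2=\Big(\sum_ia_i\Theta(x,x_i)\Big)^2\le\Theta(x,x)\,a^\top Ka\le C\,y^\top K^{-1}y\le\frac{CNY^2}{\lambda_{\min}} .\qquad∎
$$

*Proof of Proposition 3.* Take $N=1$ and any $x_1$. The output bias contributes $\sigma_b^2$ to the kernel, so $\lambda_{\min}=\Theta(x_1,x_1)\ge\sigma_b^2>0$. By (1), $\mathbb E[f_\infty(x_1)]=y_1$. This exceeds $B=\sqrt{Cy_1/\lambda_{\min}}$ as soon as $y_1>C/\lambda_{\min}$. ∎

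## E Extended Results

We finish by recovering the kernel bound in the two further settings of [1, Appendix C]. In both, the bound (2) on $|\mathbb E[f_\infty(x)]|$ follows by the proof in Appendix D.

### E.1 Asymptotically homogeneous activations

**Assumption 4.** Both $\phi(G)$ and $\phi'(G)$ are square integrable. For some $n>1/2$, the functions $\phi_t(s)=t^{-n}\phi(ts)$ converge pointwise to a non-zero function $\hat\phi$ as $t\to\infty$, and $\phi'(s)=O(|s|^{n-1})$ as $|s|\to\infty$.

This covers GELU and SiLU. The last condition follows from the asymptotic homogeneity of $\phi'$, which appears in the relaxed assumption of [1]. We list it as a hypothesis because the other conditions do not imply it, as $\phi(s)=s+\sin(s^2)$ shows.

**Theorem 5.** *Theorem 1 holds with Assumption 4 in place of Assumption 2.*

*Proof.* Identity (6) remains true if the block $F$ is replaced by $v\mapsto t^{-d}F(tv)$, where $t=\sqrt{q_l}\ge\sigma_b$. This map is $F$ itself if $F$ begins with an LN. Otherwise it is $F$ with $\phi_t$ in place of $\phi$. Since $t$ is independent of $(g,h)$, it suffices to prove Lemma 4 for the activations $\phi_t$, uniformly over $t\ge t_0=\min\{1,\sigma_b\}$. We follow its three steps.

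*Upper bounds.* The vector $\operatorname{LN}(g)$ is uniform on the sphere of radius $\sqrt m$ in $\mathbf 1^\perp$. Its coordinates therefore have density $\kappa_m\big(1-s^2/(m-1)\big)_+^{(m-4)/2}$, where $\kappa_m\to(2\pi)^{-1/2}$. So for $m\ge7$ and either choice of $w$, each coordinate has density at most a fixed multiple of $e^{-s^2/4}$.

Choose $R$ and $M$ such that $|\phi(s)|\le M|s|^n$ and $|\phi'(s)|\le M|s|^{n-1}$ for $|s|>R$. Splitting the integral at $|ts|=R$ gives

$$
\int\big(\phi_t^2+(\phi_t')^2\big)e^{-s^2/4}\,ds\le t^{-1-2n}\!\int_{-R}^R\!\phi^2+t^{1-2n}\!\int_{-R}^R\!(\phi')^2+M^2\!\int\big(|s|^{2n}+|s|^{2n-2}\big)e^{-s^2/4}\,ds .
$$

The right-hand side is bounded over $t\ge t_0$. Hence $|\phi_t(w)|$ and $|\phi_t'(w)|$ are tight uniformly in $t$. Since $s^2e^{-s^2/2}\le2e^{-s^2/4}$, so is $|g\odot\phi_t'(g)|$, where $\odot$ is the coordinatewise product.

*Lower bound.* As $\phi_t(s)=|s|^n\phi_{t|s|}(\operatorname{sign}s)$, the convergence $\phi_t\to\hat\phi$ is uniform on compact sets avoiding $0$, and $\hat\phi$ is homogeneous of degree $n$. Thus there is $T\ge t_0$ such that one choice of $I,J,\delta$ in (5) works for all $t\ge T$. For $t_0\le t\le T$, use the intervals $(T/t)I$ and $(T/t)J$. These work with the same $\delta$, because $\phi_t(Ts/t)=(T/t)^n\phi_T(s)$. The Gaussian measures of all these intervals are bounded below, and Glivenko–Cantelli convergence is uniform over intervals. Hence $1/\operatorname{sd}(\phi_t(w))$ is tight uniformly in $t$.

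*Conclusion.* The last step of Lemma 4 now applies to every term except $DF(g)g$. This term vanishes if the block begins with an LN. Otherwise it is $g\odot\phi_t'(g)$, possibly multiplied by an LN Jacobian of norm at most $1/\operatorname{sd}(\phi_t(g))$, so its norm is also tight uniformly in $t$. ∎

### E.2 General architectures after an initial Layer Norm

**Proposition 6.** *Suppose that $f_\theta(x)=H_\omega(\operatorname{LN}(z_1))$, where $H_\omega$ is any network whose parameters $\omega$ are initialised independently of $(W_1,b_1)$. At every width, the law of $\hat\Theta(x,x)$ does not depend on $x$. In particular, its deterministic limit $\Theta(x,x)$, when it exists, is constant in $x$.*

*Proof.* Write $z_1=\sqrt{q_1}\,g$, with $g$ standard Gaussian and independent of $\omega$. The first layer contributes $q_1\|\nabla_{z_1}f_\theta(x)\|^2$ to the kernel. By (4) for LN, the factor $q_1$ cancels, leaving

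$$
\hat\Theta(x,x)=\big\|\nabla_g\,[H_\omega(\operatorname{LN}(g))]\big\|^2+\big\|\nabla_\omega H_\omega(\operatorname{LN}(g))\big\|^2 .
$$

The law of $(g,\omega)$ does not depend on $x$. ∎
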